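# A Short Proof of the No-Harm Guarantee for LLM-in-the-Loop Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can take advice from a Large Language Model (LLM), but the advice may be arbitrarily poor. The `LLINBO` framework of Chang, Azvar, Okwudire and Al Kontar offers three mechanisms for using such advice, and its main theorem bounds their regret for every admissible LLM. Most of the original proof develops new confidence bounds for surrogates fitted to imagined data. We give a proof that needs no such analysis. It rests on one observation: the weight that a Gaussian process (GP) gives to an additional data point is at most half its posterior standard deviation. We keep the algorithms, assumptions and confidence parameters unchanged, obtain explicit constants, and prove the classical GP estimates that we use. A short additional argument removes a logarithmic factor from the bound for the third mechanism.

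## 1 Introduction

The regret analysis of the GP Upper Confidence Bound rule (GP-UCB) is brief [1, 2]. Its acquisition function (AF) lies above the objective and exceeds it by at most a multiple of the posterior standard deviation. These standard deviations have a small sum along the evaluated designs.

`LLINBO` [3] lets an LLM intervene in this loop in three ways. Its suggestion may be evaluated on randomly chosen rounds (`Transient`), evaluated when its UCB is nearly maximal (`Justify`), or used to refit the surrogate on sampled values (`Constrained`). Theorem 1 of [3], the *no-harm guarantee*, shows that each mechanism retains the GP-UCB regret bound up to logarithmic factors.

**Main considerations and contributions.** The difficulty lies in `Constrained`, whose *fantasy models* are trained on values that were never observed. Chang et al. prove a separate confidence theorem for these models. They split the prediction error into three terms, control them with inequalities for an enlarged Gram matrix, and use a block-matrix comparison to transfer a self-normalized noise bound. A second matrix computation controls the spread of the fantasy means.

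We instead compare each fantasy model with the posterior it was built from. The two differ by a one-point update whose weight $g$ satisfies $|g|\le\sigma/2$. This scalar inequality bounds the change in the mean, the change in the variance, and the spread. The AF of `Constrained` therefore lies between two ordinary UCBs, and the GP-UCB argument applies directly.

The `Transient` and `Justify` cases were already short, and we treat them much as [3] does. Beyond the simpler proof, Theorem 2 improves the `Constrained` bound by a factor $\sqrt{\ln(S_{\max}T)}$.

## 2 Related Works

**BO with imagined data.** The closest work is [3], which contains the only earlier proof of the theorem known to us. Its sampling construction is adapted from Chen et al. [4]. Comparing a posterior with its hallucinated update is an established idea in batch BO. Desautels et al. [5] and Calandriello et al. [6] bound the ratio of standard deviations, and Azimi et al. [7] bound the change in the mean. Qian et al. [8] use the update formulas to analyze pseudo-points, paying for errors in the mean through an additive regret term. Here the change in the mean is bounded by a multiple of $\sigma(x)$, so the exploration bonus absorbs it.

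**Confidence bounds.** Lemma 1 below is classical [1, 2]. We prove it so that no step is delegated to these papers, and we claim no novelty for its ingredients. The deterministic step is the hypercircle inequality [9] for a kernel augmented with noise (see also [10, 11]), in a sequential form related to the ridge regression identity of [12]. The probabilistic step is the method of mixtures [13, 14] applied one round at a time, as in Maran and Szepesvári [15, Lemma C.2].

## 3 LLINBO: LLM-in-the-Loop BO

### 3.1 Preliminaries

Let $f:\mathcal X\to\mathbb R$ have a maximizer $x^*$. Round $t\in[T]$ evaluates a design $x_t$ and returns $y_t=f(x_t)+\epsilon_t$. The regrets are $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$. As in [3], the maximizers used by the algorithms are assumed to exist.

Fix a kernel $k$ and set $\lambda=1+2/T$. With $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$, the posterior mean and covariance are

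$$
\begin{aligned}
\mu_t(x)&=k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\\
c_t(x,u)&=k(x,u)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(u),
\end{aligned}\tag{1}
$$

and $\sigma_t(x)^2=c_t(x,x)$. Adding one point $(u,y)$ to a posterior $(\mu,c)$ amounts to conditioning a bivariate normal distribution, which gives

$$
\begin{aligned}
\mu^+(x)&=\mu(x)+g(x)\,(y-\mu(u)),\\
\sigma^+(x)^2&=\sigma(x)^2-g(x)\,c(x,u),
\end{aligned}
\qquad g(x)=\frac{c(x,u)}{\lambda+\sigma(u)^2}.\tag{2}
$$

The round-$t$ UCB is $\alpha_{\rm UCB}=\mu_{t-1}+\beta_t\sigma_{t-1}$, and $x_{\mathcal{GP},t}$ denotes its maximizer.

### 3.2 LLM-in-the-Loop BO Framework

An *admissible* agent proposes $x_{\mathrm{LLM},t}\in\mathcal X$ from past information and its own randomness. Neither the agent nor the draws below have access to present or future noise. The mechanisms of [3] are as follows.

**`LLINBO-Transient`.** For a fixed schedule $(p_t)$, draw independent $z_t\sim\mathrm{Bernoulli}(p_t)$. Evaluate $x_{\mathcal{GP},t}$ if $z_t=1$, and $x_{\mathrm{LLM},t}$ otherwise.

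**`LLINBO-Justify`.** Given $\psi_t\ge0$, evaluate $x_{\mathrm{LLM},t}$ if $\alpha_{\rm UCB}(x_{\mathrm{LLM},t})>\max\alpha_{\rm UCB}-\psi_t$, and $x_{\mathcal{GP},t}$ otherwise.

**`LLINBO-Constrained`.** After receiving $u=x_{\mathrm{LLM},t}$, draw fresh independent standard normals $Z_{t,j}$ and form the posterior samples

$$
\tilde f_j=\mu_{t-1}(u)+\sigma_{t-1}(u)Z_{t,j},\qquad j\in[S_t].
$$

Retain $I_t=\{j:\tilde f_j>\kappa_{t-1}\}$, where $\kappa_{t-1}=\max_x\mu_{t-1}(x)$. If $I_t=\emptyset$, evaluate $x_{\mathcal{GP},t}$.

Otherwise, for each $j\in I_t$, apply (2) to $(u,\tilde f_j)$. This yields a fantasy mean $\mu_j^+$ and a standard deviation $\sigma^+$ common to all $j$. Let $\bar\mu^+$ be the average of the fantasy means and $s^2$ their sample variance, with denominator $|I_t|-1$. Set $s=0$ when $|I_t|\le1$. Evaluate a maximizer of

$$
\alpha_{\mathcal{CGP}}=\bar\mu^++\tilde\beta_t\sqrt{(\sigma^+)^2+s^2}.\tag{3}
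$$

Only the real observation $(x_t,y_t)$ is kept for later rounds.

## 4 Theoretical Results

We work under the two assumptions of [3].

**Assumption 1.** The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_k$, and $k\le1$. Given the past and all randomness used to choose $x_t$, the noise satisfies $\mathbb E e^{\theta\epsilon_t}\le e^{\theta^2R^2/2}$ for all $\theta\in\mathbb R$.

**Assumption 2.** The UCB coefficient at level $\rho\in(0,1)$ is

$$
\beta_t(\rho)=B+R\sqrt{2\big(\gamma_{t-1}+1+\ln(1/\rho)\big)}.
$$

Here the maximum information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+K_t/\lambda)$ over $(x_1,\dots,x_t)\in\mathcal X^t$.

Write $\Gamma_T=2\sqrt{(T+2)\gamma_T}$. The $\mathcal O$ notation treats $B$, $R$ and $\delta$ as fixed.

**Theorem 1 (No-harm guarantee of [3], with explicit constants).** *Let Assumptions 1–2 hold and let $\delta\in(0,1)$. For every admissible agent, each of the following holds with probability at least $1-\delta$.*

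**(i) `LLINBO-Transient`.** *With coefficient $\beta_t(\delta/2)$,*

$$
R_T\le2\beta_T(\delta/2)\,\Gamma_T+3B\Big(\sum_{t\le T}(1-p_t)+\ln\frac2\delta\Big).
$$

*This is $\mathcal O\big(B\sqrt T+\beta_T(\delta/2)\sqrt{T\gamma_T}\big)$ when $\sum_t(1-p_t)=\mathcal O(\sqrt T)$.*

**(ii) `LLINBO-Justify`.** *With coefficient $\beta_t(\delta)$,*

$$
R_T\le2\beta_T(\delta)\,\Gamma_T+\sum_{t\le T}\psi_t.
$$

*This is $\mathcal O\big(\sqrt T+\beta_T(\delta)\sqrt{T\gamma_T}\big)$ when $\sum_t\psi_t=\mathcal O(\sqrt T)$.*

**(iii) `LLINBO-Constrained`.** *Let $1\le S_t\le S_{\max}$, let the fallback use $\beta_t(\delta/2)$, and set*

$$
M=\sqrt{2\ln(2S_{\max}T/\delta)},\qquad
\tilde\beta_t=2B+2R\sqrt{2\big(\gamma_t+1+\ln(2/\delta)\big)}+M.
$$

*Then*

$$
R_T\le\big(M+\tfrac32\big)\tilde\beta_T\Gamma_T
=\mathcal O\Big(\sqrt{T\gamma_T\ln(S_{\max}T)}\,\big(\sqrt{\gamma_T}+\sqrt{\ln(S_{\max}T)}\big)\Big).
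$$

The leading factor $M$ in (iii) comes from a worst-case bound on the spread $s$ in each round. Averaging over rounds removes it.

**Theorem 2 (Sharper bound for `LLINBO-Constrained`).** *In the setting of Theorem 1(iii), with probability at least $1-\delta$,*

$$
R_T\le\Big(\frac52+\sqrt{\frac{2\ln(4/\delta)}{T}}\Big)\tilde\beta_T\Gamma_T
=\mathcal O\Big(\sqrt{T\gamma_T}\,\big(\sqrt{\gamma_T}+\sqrt{\ln(S_{\max}T)}\big)\Big).
$$

Both theorems are proved in Appendix A. The proof of Theorem 1 does not use Theorem 2.

**Choosing the parameters.** Repeating one design $x$ shows that $\gamma_T\ge\frac12\ln(1+Tk(x,x)/3)$, so $\ln T=\mathcal O(\gamma_T)$ for any fixed nonzero kernel. If $S_{\max}$ is at most polynomial in $T$, Theorem 2 therefore gives $R_T=\mathcal O(\gamma_T\sqrt T)$. This is the order of the GP-UCB bound in [2], with no additional logarithm.

## 5 Conclusion

One fantasy observation changes the posterior by a controlled multiple of its own uncertainty. As a result, the no-harm guarantee for all three mechanisms follows from a confidence bound for the real data alone.

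**Limitations.** As in [3], the kernel is fixed and the bounds do not quantify the benefit of good advice. The inequality $|g|\le\sigma/2$ uses $\lambda\ge1$, which the theorem prescribes. With much weaker regularization, this argument would need larger confidence parameters.

## Appendix A. Technical Results

We begin with the classical estimates, which involve only real observations. Put $w_t=\sigma_{t-1}(x_t)^2/\lambda\in[0,1]$. Eliminating the last row and column gives $\det(I+K_t/\lambda)=(1+w_t)\det(I+K_{t-1}/\lambda)$. Hence $\gamma_t$, $\beta_t$ and $\tilde\beta_t$ are nondecreasing, and

$$
\sum_{i\le t}\ln(1+w_i)\le2\gamma_t.\tag{4}
$$

**Lemma 1.** *Under Assumptions 1–2, for any rule selecting the designs:*

*(a) $\sum_{t\le T}\sigma_{t-1}(x_t)^2\le\Gamma_T^2/T$ and $\sum_{t\le T}\sigma_{t-1}(x_t)\le\Gamma_T$.*

*(b) The event $\mathcal E_\rho$ that $|f-\mu_{t-1}|\le\beta_t(\rho)\sigma_{t-1}$ on $\mathcal X$ for all $t\in[T]$ has probability at least $1-\rho$.*

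*Proof.* (a) Since $w\le2\ln(1+w)$ on $[0,1]$, (4) bounds the sum of squares by $4\lambda\gamma_T=\Gamma_T^2/T$. Cauchy–Schwarz gives the second bound.

(b) Fix $t$. In $\mathcal H_k\oplus\mathbb R^t$, with $e_i$ the standard basis of $\mathbb R^t$, let

$$
\phi_x=k(x,\cdot),\qquad v_i=\phi_{x_i}+\sqrt\lambda\,e_i,\qquad F=f+\lambda^{-1/2}\sum_{i\le t}\epsilon_ie_i.
$$

The $v_i$ have Gram matrix $K_t+\lambda I$, and $\langle F,v_i\rangle=y_i$. If $P_i$ is the projection onto the orthogonal complement of $v_1,\dots,v_i$, then (1) reads

$$
\langle F,P_i\phi_x\rangle=f(x)-\mu_i(x),\qquad\|P_i\phi_x\|=\sigma_i(x).
$$

Thus $P_{i-1}v_i=P_{i-1}\phi_{x_i}+\sqrt\lambda\,e_i$ has squared norm $\lambda(1+w_i)$. Its inner product with $F$ is $\epsilon_i-d_i$, where $d_i=\mu_{i-1}(x_i)-f(x_i)$. Bessel's inequality for the orthogonal vectors $P_0v_1,\dots,P_{t-1}v_t,P_t\phi_x$ gives, for every $x$,

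$$
(f(x)-\mu_t(x))^2\le\sigma_t(x)^2\Big(B^2+\frac1\lambda\sum_{i\le t}\Delta_i\Big),
\qquad\Delta_i=\epsilon_i^2-\frac{(\epsilon_i-d_i)^2}{1+w_i}.\tag{5}
$$

If $R=0$, then $\Delta_i\le0$ almost surely and we are done. Otherwise, integrating over an auxiliary $G\sim\mathcal N(d_i,R^2w_i)$ gives

$$
L_i:=\frac{e^{\Delta_i/(2R^2)}}{\sqrt{1+w_i}}=\mathbb E_G\exp\Big(\frac{2\epsilon_iG-G^2}{2R^2}\Big).
$$

Both $d_i$ and $w_i$ are determined before $y_i$ is observed. By Assumption 1 and Fubini's theorem, $L_i$ has conditional mean at most $1$. So $\prod_{i\le t}L_i$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $1/\rho$ for all $t$ with probability at least $1-\rho$.

On that event, (4) gives $\sum_{i\le t}\Delta_i\le2R^2(\gamma_t+\ln(1/\rho))$. Since $\lambda\ge1$, the bracket in (5) is at most $\beta_{t+1}(\rho)^2$. ∎

All three cases use the usual optimism step. If $\alpha\ge f$ on $\mathcal X$ and $\alpha(x_t)\ge\max\alpha-\eta$, then $f(x^*)\le\alpha(x_t)+\eta$, so

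$$
r_t\le\alpha(x_t)-f(x_t)+\eta.\tag{6}
$$

On $\mathcal E_\rho$, the UCB with coefficient $\beta_t(\rho)$ lies between $f$ and $f+2\beta_t(\rho)\sigma_{t-1}$. A design that maximizes it to within $\eta$ therefore satisfies

$$
r_t\le2\beta_t(\rho)\sigma_{t-1}(x_t)+\eta.\tag{7}
$$

### A.1 Proof of Theorem 1(i): `LLINBO-Transient`

Let $N$ count the rounds with $z_t=0$, and let $m=\sum_t(1-p_t)$. Each such round has regret at most $2B$, because $|f(x)|\le B\sqrt{k(x,x)}\le B$. On $\mathcal E_{\delta/2}$, the other rounds satisfy (7) with $\eta=0$. Lemma 1(a) gives

$$
R_T\le2\beta_T(\delta/2)\Gamma_T+2BN.
$$

By independence, $\mathbb E\,2^N=\prod_t(2-p_t)\le e^m$. Markov's inequality gives $N\ln2\le m+\ln(2/\delta)$ with probability at least $1-\delta/2$. A union bound and $2/\ln2<3$ finish the proof. ∎

### A.2 Proof of Theorem 1(ii): `LLINBO-Justify`

Whether or not the suggestion is accepted, $x_t$ maximizes the UCB to within $\psi_t$. On $\mathcal E_\delta$, sum (7) with $\eta=\psi_t$ and apply Lemma 1(a). ∎

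### A.3 Proof of Theorem 1(iii): `LLINBO-Constrained`

There are at most $S_{\max}T$ draws $Z_{t,j}$, and each exceeds $M$ with probability at most $\frac12e^{-M^2/2}=\delta/(4S_{\max}T)$. So, with probability at least $1-3\delta/4$, the event $\mathcal E_{\delta/2}$ holds and every $Z_{t,j}\le M$. We work on this event.

Fix a round with $I_t\ne\emptyset$ and abbreviate

$$
\mu=\mu_{t-1},\quad\sigma=\sigma_{t-1},\quad c=c_{t-1},\quad u=x_{\mathrm{LLM},t},\quad\beta=\beta_t(\delta/2),\quad\tilde\beta=\tilde\beta_t.
$$

By definition, $\tilde\beta\ge2\beta+M$. Since $c$ is a covariance, $|c(x,u)|\le\sigma(x)\sigma(u)\le\sigma(x)$. The weight in (2) therefore obeys

$$
|g(x)|\le\sigma(x)\,\frac{\sigma(u)}{1+\sigma(u)^2}\le\frac{\sigma(x)}2.\tag{8}
$$

A retained sample exceeds $\kappa_{t-1}\ge\mu(u)$, so $0<\tilde f_j-\mu(u)\le M$. Substituting (8) into (2) gives, everywhere on $\mathcal X$,

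$$
|\mu_j^+-\mu|\le\tfrac M2\sigma,\qquad\tfrac12\sigma^2\le(\sigma^+)^2\le\sigma^2.\tag{9}
$$

In particular, $|\bar\mu^+-f|\le(\beta+\frac M2)\sigma\le\frac12\tilde\beta\sigma$. The bonus term in (3) lies between $\frac12\tilde\beta\sigma$ and $\tilde\beta(\sigma+s)$. Hence

$$
f\le\alpha_{\mathcal{CGP}}\le f+\tilde\beta\big(\tfrac32\sigma+s\big),
$$

and (6) yields

$$
r_t\le\tilde\beta_t\big(\tfrac32\sigma_{t-1}(x_t)+s(x_t)\big).\tag{10}
$$

By (7), this also holds when $I_t=\emptyset$, where $s=0$.

Finally, a sum of squared deviations is smallest about the sample mean. For $n=|I_t|\ge2$, (9) thus gives

$$
s^2\le\frac1{n-1}\sum_{j\in I_t}(\mu_j^+-\mu)^2\le\tfrac12M^2\sigma^2.
$$

So $s\le M\sigma$ in every round. Summing (10) with Lemma 1(a) gives $R_T\le(M+\frac32)\tilde\beta_T\Gamma_T$. The stated order follows from $M=\mathcal O(\sqrt{\ln(S_{\max}T)})$ and $\tilde\beta_T=\mathcal O(\sqrt{\gamma_T}+M)$. This completes the proof of Theorem 1. ∎

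### A.4 Proof of Theorem 2

Let $V_t$ be the sample variance of $(Z_{t,j})_{j\in I_t}$, with $V_t=0$ if $|I_t|\le1$. By (2) and (8),

$$
s=|g|\,\sigma(u)\sqrt{V_t}\le\tfrac12\sigma\sqrt{V_t}.
$$

On the event of Appendix A.3, inequality (10), Cauchy–Schwarz and Lemma 1(a) give

$$
R_T\le\tilde\beta_T\Gamma_T\bigg(\frac32+\frac12\sqrt{\frac1T\sum_{t\le T}V_t}\bigg).\tag{11}
$$

Condition on everything preceding the round-$t$ draws and on the set $I_t$. Suppose $n=|I_t|\ge2$, which forces $\sigma(u)>0$, and let $\theta=(\kappa_{t-1}-\mu(u))/\sigma(u)\ge0$. For $j\in I_t$, the overshoot $W_j=Z_{t,j}-\theta$ has density proportional to $e^{-v^2/2-\theta v}$ on $v>0$. Rescaling the numerator below by $\sqrt2$ gives

$$
\mathbb E\,e^{W_j^2/4}
=\frac{\int_0^\infty e^{-v^2/4-\theta v}\,dv}{\int_0^\infty e^{-v^2/2-\theta v}\,dv}
=\sqrt2\;\frac{\int_0^\infty e^{-v^2/2-\sqrt2\,\theta v}\,dv}{\int_0^\infty e^{-v^2/2-\theta v}\,dv}\le\sqrt2.
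$$

Since $V_t\le\frac2n\sum_{j\in I_t}W_j^2$, convexity shows that $e^{V_t/8}$ has conditional mean at most $\sqrt2$. The same is trivially true when $n\le1$. Iterating over rounds gives $\mathbb E\exp(\frac18\sum_tV_t)\le2^{T/2}$.

By Markov's inequality and $4\ln2<3$, with probability at least $1-\delta/4$,

$$
\sum_{t\le T}V_t\le3T+8\ln(4/\delta).
$$

Substitute this into (11) and use $\frac32+\frac{\sqrt3}2<\frac52$. The total failure probability is at most $3\delta/4+\delta/4=\delta$. ∎
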